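# When a Radius Can Replace a Sample: Sharp Limits of Conformal Sample Allocation for Polynomial and Log-Concave Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative conformal prediction covers a response in $\mathbb R^d$ by balls around generated samples. Zheng and Zhu (2026) showed that moving samples between inputs can shrink these sets by an arbitrarily large factor when the response has separated modes. We determine the largest possible gain for polynomial and log-concave generators. We compare allocations that use $B\ge2$ samples on average, and at most $K>B$ per input, with rules that never use more than $B$.

If the generator is a polynomial of degree at most $n$ in log-concave noise and the true response law is arbitrary, the supremum of the gain is exactly $T_n(2K/B-1)^d$, where $T_n$ is the Chebyshev polynomial. For correct log-concave generators with oracle radii, it is $(K/B)^{d-1}e^{O(1/B)}$ at fixed dimension and coverage level. In that setting, if $B$, $K$ and the level are fixed instead, the largest gain on rescaled copies of any isotropic law is $e^{\Theta(\sqrt d)}$ as $d\to\infty$. Unimodality alone gives no bound on the gain.

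## 1 Introduction

Probabilistic conformal prediction (PCP) turns a conditional generator into a prediction set by surrounding its samples with calibrated balls (Wang et al., 2023). Coverage can be raised by adding balls or by enlarging them. The first costs computation, and the second costs volume.

The method CASA of Zheng and Zhu (2026) lets the number of samples depend on the input, subject to an average budget $B$. Their analysis assumes modes separated by gaps $R$ times their width. For suitable budgets, it gives a gain of at least $R^d/B$ over a fixed count. A gain proportional to $R^d$ survives even when each input has its oracle radius. For responses uniform on an interval, they find a gain of order only $1/B$. They leave smooth and heavy-tailed distributions open. We therefore ask: *how much can any allocation gain when there are no gaps to bridge?*

Our starting point is that the probability of missing a point with $k$ samples is a $k$-th power. The dilation inequalities of convex geometry say that enlarging a ball also raises its miss probability to a power. Together, these facts give an exchange rate between radius and count. We show that the resulting bound on set size is sharp, and that a correct log-concave generator admits a better rate.

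Throughout, counts are capped at $K$, and the gain is measured against rules that use at most $B$ samples at every input. Our contributions are as follows.

(*i*) For generators of degree at most $n$ in log-concave noise and arbitrary true laws, the supremum of the gain is $T_n(2K/B-1)^d$. This holds in every dimension and at every level, with a shared radius or with oracle radii (Theorem 3).

(*ii*) For correct log-concave generators with oracle radii, the supremum is $(K/B)^{d-1}e^{O(1/B)}$ at fixed dimension and level (Theorem 5). A relative gain of $O(1/B)$ therefore holds throughout this class when $d=1$, and fails for every $d\ge2$.

(*iii*) In the setting of (*ii*), with $B$, $K$ and the level fixed, the covariance spectrum determines the logarithm of the gain available from each individual law, up to constants (Theorem 6).

**Related work.** The closest work is Zheng and Zhu (2026). Their separated-mode results are lower bounds on the gain, and we know of no earlier upper bound over a nonparametric class of generators. Plassier et al. (2025a,b) adapt the radius of PCP to the input. Yang et al. (2026) observe that its volume levels off as the count grows. Noorani et al. (2025) allocate queries for discrete outputs, where there is no radius to trade.

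The dilation inequality is due to Lovász and Simonovits (1993) for symmetric convex sets and to Nazarov, Sodin and Volberg (2002) for polynomials. We use the vector-valued form of Fradelizi (2009). Exponential laws and Chebyshev polynomials are the classical extremal objects there. Our part in (*i*) is the connection to allocation and a model in which the bound is sharp for calibrated volume.

Nearest-sample distances are well studied in quantization (Graf and Luschgy, 2000; Pronzato and Zhigljavsky, 2026), and their dependence on intrinsic dimension is classical. Result (*ii*) concerns the volume of the calibrated union and is uniform over laws of any anisotropy. Its proof includes a standard cell-counting argument, as in Berend and Kontorovich (2012). Result (*iii*) uses the anti-concentration bound of Carbery and Wright (2001). It also uses the thin-shell theorem (Klartag and Lehec, 2025; Chen and Klartag, 2026), in the version for quadratic forms due to Letwin (2026).

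## 2 Setup and Preliminaries

Let $P_x$ be the law of $Y\in\mathbb R^d$ given $X=x$, and let $Q_x$ be the law of a generated sample. The generator is *correct* if $Q_x=P_x$ for all $x$. Write $\mathcal B(y,r)$ for the closed Euclidean ball, $\omega_d$ for the volume of the unit ball, and
$$m(x;y,r)=1-Q_x\{\mathcal B(y,r)\}.$$
The union of the radius-$r$ balls around $k$ independent samples has conditional coverage and expected volume
$$c_k(x;r)=1-\int m(x;y,r)^k\,dP_x(y),\qquad v_k(x;r)=\int\{1-m(x;y,r)^k\}\,dy.$$

A *count rule* $\kappa$ assigns a positive integer to each input before sampling, possibly at random. Fix $\alpha\in(0,1)$. We consider both radius conventions analyzed by Zheng and Zhu:

- The *shared radius* is the smallest constant radius with marginal coverage at least $1-\alpha$.
- The *oracle radius* $r_k(x)$ is the smallest $r$ with $c_k(x;r)\ge1-\alpha$.

Let $V(\kappa)$ be the resulting expected set size. For integers $2\le B<K$, define
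$$V_A=\inf_{\kappa\le K,\ \mathbb E\kappa\le B}V(\kappa),\qquad V_U=\inf_{\kappa\le B}V(\kappa),\qquad V_F=V(B).$$
Here $V_A$ is the optimum over adaptive allocations, and $V_F$ belongs to the fixed count. The value $V_U$ gives every input the same budget but allows part of it to go unused.

We call $V_U/V_A$ the *gain*, because it isolates the value of moving samples between inputs. Suprema of the gain are over models with $0<V_A<\infty$.

A rule $\kappa\le B$ needs at least the radius of the fixed count and returns at least one ball. Hence $V_U\le V_F\le BV_U$. All our lower bounds thus apply to $V_F/V_A$, and our upper bounds apply after multiplication by $B$.

A law is *log-concave* if it has a log-concave density on the affine hull of its support.

## 3 Methodology

### 3.1 Radius–Count Exchange

**Assumption 1 (Degree $n$).** For each $x$, $Q_x$ is the law of $g_x(Z_x)$, where $Z_x$ is a log-concave vector of any finite dimension and $g_x$ is a polynomial map of degree at most $n$, with $n\ge1$.

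Degree one gives exactly the log-concave generators. Higher degrees allow curved supports, several peaks, and tails heavier than exponential. Nothing is assumed about $P_x$.

We use two known results. Recall that $T_n(t)=\cosh(n\operatorname{arccosh}t)$ for $t\ge1$, and that $|T_n|\le1$ on $[-1,1]$.

**Lemma 1 (Dilation; Fradelizi, 2009, Corollary 4).** *Under Assumption 1, for all $x$, $y$, $r\ge0$ and $\theta\ge1$,*
$$m\bigl(x;y,T_n(2\theta-1)\,r\bigr)\le m(x;y,r)^\theta .$$

**Lemma 2 (Unions of balls; from Csikós, 1998).** *For a diagonal matrix $J$ with diagonal entries at least one, and finitely many points $z_j$,*
$$\Bigl|\bigcup_j\mathcal B(z_j,r)\Bigr|\le\det J\cdot\Bigl|\bigcup_j\bigl(z_j+J^{-1}\mathcal B(0,r)\bigr)\Bigr|.$$
*In particular, $v_k(x;tr)\le t^dv_k(x;r)$ for $t\ge1$.*

For $1\le b\le k$ and any $\lambda\ge T_n(2k/b-1)$, these lemmas give
$$c_b(x;\lambda r)\ge c_k(x;r),\qquad v_b(x;\lambda r)\le\lambda^dv_k(x;r).\tag{1}$$

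### 3.2 A Cheaper Exchange for Correct Generators

For a correct generator with oracle radii, the problem reduces to a single input. Given an atomless law $P$, write $r_k$ for its oracle radius, $v_k$ for the expected volume at that radius, and
$$G(P)=\frac{\min_{k\le B}v_k}{\min_{k\le K}v_k}.$$
If the conditional laws range over a class $\mathcal F$ of atomless laws that is closed under rescaling, then (Appendix A.1)
$$\sup V_U/V_A=\sup_{P\in\mathcal F}G(P).\tag{2}$$
Allowing point masses changes nothing, since their sets have volume zero.

For log-concave $P$, we improve on (1) by removing one sample at a time.

**Step 1: Stretch.** Replace $k$ balls by $k-1$ ellipsoids of the same total volume, stretched along directions in which $P$ is wide compared with the radius. Coverage and union volume barely change.

**Step 2: Round.** Enlarge the ellipsoids to balls. Only the unstretched directions cost volume, and there are at most $d-1$ of them.

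**Step 3: Recalibrate.** Use Lemma 1 to recover the coverage lost in Step 1.

### 3.3 Theoretical Analysis

We begin with the exact limit under Assumption 1. Appendix A contains the proofs.

**Theorem 3 (Exact limit of allocation).** *Let $\Lambda=T_n(2K/B-1)$. For every $d$ and $\alpha$, with either a shared radius or oracle radii, the supremum over models satisfying Assumption 1 is*
$$\sup\frac{V_U}{V_A}=\Lambda^d .$$
*With oracle radii, also $V_F\le\max\{B,\Lambda^d\}\,V_A$.*

Zheng and Zhu suggest the candidate counts $\{1,\dots,2B\}$. With this cap, $\Lambda=3,17,99$ for $n=1,2,3$. For a log-concave generator, tripling the radius of fixed-count PCP therefore matches the coverage of any such allocation at every input, however wrong the generator is.

The exchange also applies to finite calibration sets and to rules that inspect their samples.

**Corollary 4 (Calibrated and sequential rules).** *Suppose Assumption 1 holds.*

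*(i) Fix $\kappa\le K$ and calibrate a shared radius by split conformal prediction on i.i.d. data. The rule $\min(\kappa,B)$, calibrated on as many points, has expected size at most $\Lambda^d$ times that of $\kappa$.*

*(ii) Suppose a procedure draws at most $K$ samples sequentially and returns the balls of radius $r(x)$ around any nonempty subset of them. PCP with $B$ samples and radius $\Lambda r(x)$ has at least the same conditional coverage and at most $B\Lambda^d$ times the size.*

The extremal model in Theorem 3 is misspecified. For correct log-concave generators, both the base and the exponent improve at large budgets.

**Theorem 5 (Correct generators).** *There is $C=C(d,\alpha)$ such that, for all $2\le B<K$, the supremum over correct log-concave generators with oracle radii satisfies*
$$e^{-C/B}\Bigl(\frac KB\Bigr)^{d-1}\le\ \sup\frac{V_U}{V_A}\ \le e^{C/B}\Bigl(\frac KB\Bigr)^{d-1}.$$
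*The same holds if the laws are required to have densities on $\mathbb R^d$.*

For scalar responses, the gain is $1+O(1/B)$ whatever the cap. This extends the order that Zheng and Zhu found for uniform intervals (their Proposition 9) to an upper bound for all log-concave laws. In the plane, with $K=2B$, the largest gain tends to $2$.

We next fix the budget and allow any dimension. For a covariance matrix $\Sigma\ne0$, let $d_{\rm eff}=(\operatorname{tr}\Sigma)^2/\operatorname{tr}(\Sigma^2)\in[1,d]$.

**Theorem 6 (The gain from each log-concave law).** *There are $c,C>0$, depending only on $B,K,\alpha$, such that every log-concave $P$ on $\mathbb R^d$ with covariance $\Sigma\neq0$ satisfies*
$$c\,\frac d{\sqrt{d_{\rm eff}}}-\log K\le\log G(P)\le C\,\frac d{\sqrt{d_{\rm eff}}}.$$

By (2), $G(P)$ is the largest gain beyond oracle radii when the inputs carry rescaled copies of $P$. It is at least $e^{c\sqrt d}/K$ for every such law, and for isotropic laws the order $\sqrt d$ in the exponent is exact. In high dimension, large gains therefore occur even with a single Gaussian mode.

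## 4 Examples

**Segments.** The relative gain can persist as $B\to\infty$ in one fixed model with a single mode.

**Proposition 7.** *Let $d\ge2$, and let $P_x=Q_x$ be uniform on a segment whose length $L(x)$ is bounded away from zero and infinity. Use oracle radii. With an inactive cap, let $\kappa$ round $BL(x)/\mathbb EL(X)$ at random to an adjacent integer, preserving its mean. Then*
$$\lim_{B\to\infty}\frac{V_U}{V(\kappa)}=\lim_{B\to\infty}\frac{V_F}{V(\kappa)}=\frac{\mathbb E[L(X)^d]}{(\mathbb EL(X))^d}.$$

Here additional samples make the tube around the segment thinner, an effect that is absent when $d=1$.

**A spike with a broad background.** The next examples show that unimodality cannot replace log-concavity. They also show that exponential growth in the degree does not require misspecification.

**Proposition 8.** *Fix $\alpha$ and $2\le B<K$. There are $\beta\in(0,1)$ and $\epsilon>0$ such that, for every $d$:*

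*(i) $G\bigl((1-\beta)\mathcal N(0,\eta^2I)+\beta\mathcal N(0,I)\bigr)\to\infty$ as $\eta\to0$;*

*(ii) for every $n$, some law $P$ of the form in Assumption 1 has $G(P)\ge K^{-1}\{(T_n(1+\epsilon)-1)/2\}^d$.*

## 5 Conclusion

For polynomial generators of log-concave noise, a radius can replace samples at an explicit rate, and this rate gives the exact limit of capped allocation. For correct log-concave generators, we identified the limit at large budgets and the order of its logarithm in high dimension.

Several questions remain. First, we do not know the exact limit for correct generators at small budgets, or at large budgets when $n\ge2$. Second, we have not optimized the dependence on $d$ in Theorem 5 or on $B$ and $K$ in Theorem 6. Finally, our results concern unions of Euclidean balls, and sets with learned shapes may behave differently.

## A Proofs and Theoretical Results

### A.1 Exchange and Reduction

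**Lemma 1.** The cited corollary states that, for log-concave $Z$, a vector-valued polynomial $g$ of degree at most $n$, $t>1$ and $a>0$,
$$\mathbb P\{\|g(Z)\|\ge aT_n(t)\}\le\mathbb P\{\|g(Z)\|\ge a\}^{(t+1)/2}.$$
Take $g=g_x-y$ and $t=2\theta-1$, and let $a\downarrow r$. The case $\theta=1$ is trivial. $\square$

**Lemma 2.** Csikós's theorem states that the volume of a finite union of balls does not decrease under a smooth motion of the centers along which no pairwise distance decreases. The motion $\{(1-t)I+tJ\}z_j$, $0\le t\le1$, is of this kind. Hence $|\bigcup_j\mathcal B(z_j,r)|\le|\bigcup_j\mathcal B(Jz_j,r)|$. Changing variables by $J^{-1}$ gives the claim. $\square$

**Proof of (2).** With oracle radii, $V_U=\mathbb E\min_{k\le B}v_k$ and $V_A\ge\mathbb E\min_{k\le K}v_k$, where $v_k$ is computed for $P_X$. The gain is therefore at most $\sup_xG(P_x)$.

Conversely, put
$$w=(B-1)/(K-1).$$
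Let the conditional law be $P$ with probability $w$, and a copy of $P$ scaled by $\epsilon$ otherwise. Using any count up to $K$ at the first input and one sample at the second meets the budget. Thus
$$V_A\le w\min_{k\le K}v_k+\epsilon^dv_1,\qquad V_U\ge w\min_{k\le B}v_k.$$
Let $\epsilon\to0$. $\square$

Since $r_k$ is nonincreasing in $k$ and $\omega_dr_k^d\le v_k\le k\omega_dr_k^d$, we also have
$$G(P)\ge K^{-1}(r_B/r_K)^d.\tag{3}$$

### A.2 Proofs of Theorem 3 and Corollary 4

**Upper bound.** Given $\kappa\le K$, put $\kappa'=\min(\kappa,B)$, so that $\kappa/\kappa'\le K/B$. By (1), multiplying the radii of $\kappa$ by $\Lambda$ gives $\kappa'$ at least the same coverage at every input. The radii that $\kappa'$ needs are therefore no larger than these, under either convention. The volume bound in (1) gives $V(\kappa')\le\Lambda^dV(\kappa)$.

With oracle radii, the volume for count $B$ at a given input is at most $B$ times that for any count $k\le B$. By (1), it is at most $\Lambda^d$ times that for any count $B<k\le K$. This proves the bound on $V_F$.

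**Lower bound.** Let $X\in\{0,1\}$ with $\mathbb P(X=1)=w$. Put $w'=w$ for a shared radius and $w'=1$ for oracle radii. Take $\ell$ large enough that $e^{-\ell K}<\alpha$, and define $\beta\in(0,\alpha)$ by
$$\beta+(1-\beta)w'e^{-\ell K}=\alpha.\tag{4}$$
Let $Q_0=\delta_0$, and let $Q_1$ be the law of $T_n(2Z/\ell-1)e_1$, where $Z$ is standard exponential. At both inputs, let the true law be $(1-\beta)\delta_0+\beta\delta_{y_*}$, with $y_*$ chosen below.

Because $|T_n|\le1$ on $[-1,1]$ and $T_n$ increases on $[1,\infty)$,
$$m\bigl(1;0,T_n(2\theta-1)\bigr)=\mathbb P(Z>\theta\ell)=e^{-\theta\ell},\qquad\theta\ge1.\tag{5}$$

*The adaptive rule.* Take $\kappa(1)=K$ and $\kappa(0)=1$, which has mean $B$. By (4) and (5) with $\theta=1$, radius one attains the target for any $y_*$. The oracle radius at input $0$ is zero, since $\beta<\alpha$.

As $\ell\to\infty$, all $K$ samples at input $1$ converge to $T_n(-1)e_1$. Bounded convergence gives $v_K(1;1)\to\omega_d$. Under either convention, uniformly in $y_*$,
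$$V_A\le(w/w')\,\omega_d\,(1+o(1)).$$

*Rules with at most $B$ samples.* Fix $1\le\theta<K/B$ and put $\rho=T_n(2\theta-1)$. Consider the miscoverage of $B$ samples at radius $\rho$, taken marginally for a shared radius and at input $1$ for oracle radii. As $\|y_*\|\to\infty$, it tends to
$$\beta+(1-\beta)w'e^{-\theta\ell B}>\alpha.$$
Choose $y_*$ so that this miscoverage exceeds $\alpha$. Every rule with at most $B$ samples then needs a radius above $\rho$, at both inputs if the radius is shared and at input $1$ otherwise. Hence $V_U\ge(w/w')\omega_d\rho^d$.

The upper bound ensures $V_A>0$. Letting $\ell\to\infty$ and then $\theta\uparrow K/B$ proves the theorem. $\square$

**Proof of Corollary 4.** For (*i*), let $S$ and $S'$ be the nearest-sample distances under $\kappa$ and $\kappa'$. By (1), $\mathbb P(S'>\Lambda r)\le\mathbb P(S>r)$ for all $r$. The two i.i.d. sequences of calibration scores can thus be coupled so that their conformal quantiles satisfy $\widehat q'\le\Lambda\widehat q$, independently of the test input and its samples. Apply the volume bound in (1).

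For (*ii*), complete the sample sequence to length $K$. The procedure's set lies in the union of all $K$ balls, so its coverage is at most $c_K(x;r(x))\le c_B(x;\Lambda r(x))$. Its volume is at least $\omega_dr(x)^d$, while that of PCP is at most $B\omega_d\Lambda^dr(x)^d$. $\square$

### A.3 Proof of the Upper Bound in Theorem 5

In this subsection, constants depend only on $d$ and $\alpha$ unless indicated, and may change from line to line.

Let $P$ be log-concave and not a point mass. Choose coordinates in which it is centered with covariance $\operatorname{diag}(\sigma_i^2)$, where $\sigma_1\ge\dots\ge\sigma_d\ge0$. Let $p$ be its density on $H=\operatorname{span}\{e_i:\sigma_i>0\}$. For $r>0$, write
$$q(y,r)=P\{\mathcal B(y,r)\},\qquad\pi(r)=\prod_{i=1}^d\min\{1,r/\sigma_i\},$$
with $r/0=\infty$. Spheres are $P$-null, so $\mathbb E\{1-q(Y,r_k)\}^k=\alpha$ exactly.

We use a standard envelope bound (Kim and Samworth, 2016). There are $A,a>0$, depending only on $d$, such that every centered log-concave density with identity covariance in dimension at most $d$ is at most $Ae^{-a\|z\|}$.

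**Lemma 9 (Scale of the oracle radius).** *For every $k\ge1$,*
$$\frac ck\le\pi(r_k)\le\frac Ck,\qquad\sup_yq(y,2r_k)\le\frac Ck,\qquad\mathbb P\Bigl\{q(Y,r_k)\ge\frac ck\Bigr\}\ge\frac12,\qquad v_k\ge ck\,\omega_dr_k^d.$$

*Proof.* The marginal of $P$ on the coordinates $I=\{i:\sigma_i>r\}$ is log-concave, with density at most $A/\prod_{i\in I}\sigma_i$. Enclosing the ball in a cube gives
$$\sup_yq(y,r)\le C\pi(r).\tag{6}$$

For a reverse bound, fix $\epsilon\in(0,1)$ and put $t=\sqrt{2d/\epsilon}$. By Chebyshev's inequality, the box $\prod_i[-t\sigma_i,t\sigma_i]$ has mass at least $1-\epsilon/2$. Divide it into $N\le(1+2t\sqrt d)^d/\pi(r)$ cells of diameter at most $r$. The cells of mass below $\epsilon/(2N)$ have total mass at most $\epsilon/2$, and $q(\cdot,r)\ge\epsilon/(2N)$ on the others. Hence, for some $c_\epsilon>0$ depending on $d$ and $\epsilon$,
$$\mathbb P\{q(Y,r)<c_\epsilon\pi(r)\}\le\epsilon.\tag{7}$$

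At $r=r_k$, (6) gives $1-\alpha\le Ck\pi(r_k)$. Inequality (7) with $\epsilon=\alpha/2$ gives $\alpha\le\alpha/2+e^{-ck\pi(r_k)}$. These prove the first claim. The second follows from (6) and $\pi(2r)\le2^d\pi(r)$, and the third from (7) with $\epsilon=1/2$.

Finally, $kq\le C$ implies $1-(1-q)^k\ge1-e^{-kq}\ge ckq$. Integrating and using $\int q(y,r)\,dy=\omega_dr^d$ proves the last claim. $\square$

**Lemma 10 (Small shifts).** *If $0<h\le\sigma_s$, there is a function $D$ on $H$ with $\int_HD\le Ch/\sigma_s$ such that*
$$|p(z+u)-p(z)|\le D(z)\quad\text{for all }z\in H,\ u\in\operatorname{span}(e_1,\dots,e_s),\ \|u\|\le h.$$

*Proof.* Rescale $H$ so that $P$ has identity covariance. This preserves integrals when $p$ and $D$ are both transformed as densities. The shifts now have length at most $\tau=h/\sigma_s\le1$.

Let $D=p^+-p^-$, where $p^+(z)$ and $p^-(z)$ are the supremum and infimum of $p$ on the open ball of radius $2\tau$ around $z$. If $p^-(z)<t<p^+(z)$, then $z$ is within $2\tau$ of the boundary of the convex set $\{p>t\}$. That set lies in a ball of radius $\rho_t=a^{-1}\log(A/t)$.

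Surface area is monotone under inclusion of convex sets, so these points $z$ have volume at most $C\tau(1+\rho_t)^{d}$. Integrating over $0<t<A$ gives $\int_HD\le C\tau$. $\square$

We now carry out the steps of Section 3.2. Fix $k\ge2$, and put
$$b=k-1,\qquad\theta=k/b,\qquad r=r_k,\qquad q(y)=q(y,r).$$
Suppose that the index $s$ satisfies $\sigma_s\ge r$, and put $\delta=r/\sigma_s$. By Lemma 9, $c/k\le\pi(r)\le\delta\le1$.

**Step 1: Stretch.** Let $\Gamma$ multiply the first $s$ coordinates by $\theta^{1/s}$ and fix the others. Put $\mathcal E=\Gamma\mathcal B(0,r)$ and $\tilde q(y)=P(y+\mathcal E)$.

For every $y\in\mathbb R^d$, the map $z\mapsto y+\Gamma(z-y)$ sends $H$ onto itself with Jacobian $\theta\le2$. It moves points of $\mathcal B(y,r)$ by at most $r/b$, within the first $s$ coordinates. Lemma 10 with $h=r/b$ therefore gives
$$|\tilde q(y)-\theta q(y)|\le2\int_{H\cap\mathcal B(y,r)}D,\qquad\int_HD\le\frac{C\delta}b.$$
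By Fubini's theorem and $\sup q\le C/k$,
$$b\int|\tilde q-\theta q|\,dP\le\frac{C\delta}k,\qquad b\int|\tilde q-\theta q|\,dy\le C\delta\,\omega_dr^d.\tag{8}$$

Since $1\le\theta\le2$, Bernoulli's inequalities give
$$1-\theta q\le(1-q)^\theta\le(1-q)\{1-(\theta-1)q\}=1-\theta q+q^2/b.$$
The map $u\mapsto u^b$ is $b$-Lipschitz on $[0,1]$, so
$$\bigl|(1-\tilde q)^b-(1-q)^k\bigr|\le b\,|\tilde q-\theta q|+q^2.\tag{9}$$

Lemma 9 and $\delta\ge c/k$ give $\int q^2\,dP\le C\delta/k$ and $\int q^2\,dy\le C\delta\,\omega_dr^d$. Integrate (9) against $P$ and against Lebesgue measure, using (8) and $v_k\ge ck\omega_dr^d$. The union of the translates of $\mathcal E$ by $b$ samples then has
$$\text{miscoverage}\le\alpha+C_1\delta/k,\qquad\text{expected volume}\le(1+C_1\delta/k)\,v_k.$$

**Step 2: Round.** The ball of radius $r'=\theta^{1/s}r$ contains $\mathcal E$, so replacing the ellipsoids by these balls cannot increase miscoverage. By Lemma 2 with $J=\theta^{1/s}\Gamma^{-1}$, it multiplies the volume by at most $\det J=\theta^{d/s-1}$.

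**Step 3: Recalibrate.** Let $U=\{1-q(Y,r')\}^b$, so that $\mathbb EU\le\alpha+C_1\delta/k$. Since $r\le r'\le2r$, Lemma 9 provides constants $k_0$ and $\gamma>0$ such that $\mathbb P(\gamma\le U\le1-\gamma)\ge1/2$ whenever $k\ge k_0$. On this event, $U-U^{1+\eta}\ge\gamma^2\eta$ for $0\le\eta\le1$.

By Lemma 1 with $n=1$, the miscoverage of $b$ samples at radius $(1+2\eta)r'$ is at most
$$\mathbb EU^{1+\eta}\le\alpha+C_1\delta/k-\gamma^2\eta/2.$$
Take $\eta=2C_1\delta/(\gamma^2k)$, which is at most one after increasing $k_0$. Then $r_b\le(1+2\eta)r'$. By Lemma 2, this last enlargement costs a factor of at most $(1+2\eta)^d$ in volume. We conclude that, for some constant $C_0\ge1$,
$$\log\frac{v_{k-1}}{v_k}\le\Bigl(\frac ds-1\Bigr)\log\theta+\frac{C_0r_k}{k\sigma_s}\qquad\text{whenever }k\ge k_0\text{ and }\sigma_s\ge r_k.\tag{10}$$

**Choosing the directions.** Suppose first that $d\ge2$ and $\sigma_2\ge C_0r_k$. Take $s=2$. Since $1/k\le\log\theta$, the right side of (10) is at most $(d/2)\log\theta\le(d-1)\log\theta$.

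Otherwise, $\sigma_i\le C_0r_k$ for all $i\ge2$, and Lemma 9 gives
$$\min\{1,r_k/\sigma_1\}\le C_0^{d-1}\pi(r_k)\le C/k.$$
After increasing $k_0$, this forces $r_k/\sigma_1\le C/k\le1$, and we take $s=1$. In both cases,
$$\log\frac{v_{k-1}}{v_k}\le(d-1)\log\frac k{k-1}+\frac C{k^2}.\tag{11}$$
For $2\le k<k_0$, (1) gives $v_{k-1}\le3^dv_k$, so (11) holds there too with a larger $C$.

Summing (11) yields $v_B\le(k/B)^{d-1}e^{C/B}v_k$ for every $k>B$. Hence $G(P)\le(K/B)^{d-1}e^{C/B}$, and (2) completes the proof. $\square$

### A.4 Segments: The Lower Bound in Theorem 5 and Proposition 7

For $d=1$, the lower bound follows from $V_U\ge V_A$. Let $d\ge2$, and let $P$ be uniform on $[0,1]e_1$.

Lemma 9 gives $r_k=O(1/k)$. We have $q(te_1,r)=2r$ for $r\le t\le1-r$, so $|\alpha-(1-2r_k)^k|\le2r_k$ for large $k$. Therefore
$$2kr_k=\log(1/\alpha)+O(1/k).$$

Write $r=r_k$ and $y=(t,ru)$ with $u\in\mathbb R^{d-1}$. Then $q(y,r)$ vanishes unless $\|u\|\le1$ and $-r\le t\le1+r$. In that region it is at most $2r\sqrt{1-\|u\|^2}$, with equality when $r\le t\le1-r$. Thus
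$$v_k=(1+O(r))\,r^{d-1}\int_{\|u\|\le1}\Bigl\{1-\bigl(1-2r\sqrt{1-\|u\|^2}\bigr)^k\Bigr\}\,du=a_*k^{1-d}e^{O(1/k)},\tag{12}$$
where
$$a_*=\{\tfrac12\log(1/\alpha)\}^{d-1}\int_{\|u\|\le1}\bigl(1-\alpha^{\sqrt{1-\|u\|^2}}\bigr)\,du>0.$$
Every $v_k$ is positive and finite, so the last expression in (12) holds for all $k\ge1$.

The function $t\mapsto t^{1-d}e^{-C/t}$ first increases and then decreases. Its minimum on $[1,B]$ is therefore at an endpoint, and is at $B$ once $B$ is large. Adjusting the constant for the remaining $B$, we get
$$\min_{k\le B}v_k=a_*B^{1-d}e^{O(1/B)}.\tag{13}$$
Dividing by $v_K$ and applying (2) proves the lower bound.

To obtain a density on $\mathbb R^d$, convolve $P$ with the uniform law on $\mathcal B(0,\epsilon)$. This preserves log-concavity and changes each score, hence each $r_k$, by at most $2\epsilon$. The new sets lie between the old unions with radii $r_k-3\epsilon$ and $r_k+3\epsilon$. By Lemma 2, the volumes for all $k\le K$ converge to the old ones as $\epsilon\to0$, and so does $G$.

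For Proposition 7, a segment of length $L$ multiplies (12) and (13) by $L^d$. Hence $V_U$ and $V_F$ are both asymptotic to $a_*B^{1-d}\,\mathbb E[L^d]$, while
$$V(\kappa)\sim a_*\,\mathbb E\bigl[L^d(BL/\mathbb EL)^{1-d}\bigr]=a_*B^{1-d}(\mathbb EL)^d.\qquad\square$$

### A.5 Proof of Theorem 6

Constants now depend only on $B$, $K$ and $\alpha$. We use two results about log-concave vectors $Z$ in any dimension.

- If $Z$ is centered with covariance $\Sigma$, then $\operatorname{Var}\|Z\|^2\le8\operatorname{tr}(\Sigma^2)$ (Letwin, 2026, Theorem 1.2, applied with the matrix $\Sigma$). Only the upper bound needs this.
- If $f$ is a polynomial of degree at most two with $\mathbb Ef(Z)^2=1$, then $\mathbb P\{|f(Z)|\le\epsilon\}\le C'\sqrt\epsilon$ for a universal $C'$ (Carbery and Wright, 2001, Theorem 8).

Center $P$, and let $Y_0,Y_1,\dots$ be i.i.d. from it. Put
$$W_{ij}=\|Y_i-Y_j\|^2,\qquad\mu=\mathbb EW_{01}=2\operatorname{tr}\Sigma,\qquad\phi=\sqrt{\operatorname{tr}(\Sigma^2)}.$$
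Then $\phi/\mu=1/(2\sqrt{d_{\rm eff}})$, and $r_k^2$ is the $(1-\alpha)$-quantile of $\min_{1\le j\le k}W_{0j}$. The terms $\|Y_0\|^2$, $\|Y_1\|^2$ and $\langle Y_0,Y_1\rangle$ are uncorrelated, so
$$4\phi^2\le\operatorname{Var}W_{01}=2\operatorname{Var}\|Y_0\|^2+4\phi^2\le20\phi^2.$$

**Upper bound.** Let $t=\phi\sqrt{40K/\min(\alpha,1-\alpha)}$. By Chebyshev's inequality, the probability that $|W_{0j}-\mu|>t$ for some $1\le j\le K$ is at most $\min(\alpha,1-\alpha)/2$. Hence $|r_k^2-\mu|\le t$ for all $k\le K$.

If $t\le\mu/2$, Lemma 2 gives, for $B<k\le K$,
$$v_B/v_k\le(r_B/r_k)^d\le(1+4t/\mu)^{d/2}\le e^{Cd/\sqrt{d_{\rm eff}}}.$$
If $t>\mu/2$, then $d_{\rm eff}\le C$, and the bound $G(P)\le(2K/B-1)^d$ from (1) suffices.

**Lower bound.** Put $M=1-P\{\mathcal B(Y_0,r_K)\}$. Since $\mathbb EM^K=\alpha$, we have $\alpha\le\mathbb EM\le\alpha^{1/K}$.

Call a pair $ij$ *far* if $W_{ij}>r_K^2$, and *near* otherwise. Suppose $01$ is far and $23$ is near. Then either $01$ is far and $12$ is near, or $12$ is far and $23$ is near. By conditioning on the shared point, each of these two events has probability $\mathbb E[M(1-M)]$. Therefore
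$$\mathbb E[M(1-M)]\ge\tfrac12\,\mathbb EM\,(1-\mathbb EM)\ge\tfrac12\alpha(1-\alpha^{1/K})=:\gamma.$$
Because $K\ge B+1$, Jensen's inequality gives
$$\mathbb EM^B-\alpha=\mathbb E[M^B-M^K]\ge\mathbb E\bigl[\{M(1-M)\}^B\bigr]\ge\gamma^B.$$

The left side equals $\mathbb P\{r_K^2<\min_{1\le j\le B}W_{0j}\le r_B^2\}$. The variable $W_{01}-r_K^2$ is a quadratic polynomial in the log-concave vector $(Y_0,Y_1)$, with $L^2$ norm at least $2\phi$. A union bound and the Carbery–Wright inequality yield
$$\gamma^B\le BC'\sqrt{(r_B^2-r_K^2)/(2\phi)}.$$
So $r_B^2-r_K^2\ge c\phi$. Markov's inequality gives $r_K^2\le\mu/\alpha$, and hence $r_B^2/r_K^2\ge1+c/\sqrt{d_{\rm eff}}$. Now apply (3). $\square$

### A.6 Proof of Proposition 8

Write $\psi_k=\beta+(1-\beta)\beta^k$. By continuity, there is $\beta\in(0,1)$ with $\psi_{(B+K)/2}=\alpha$. Then $\psi_K<\alpha<\psi_B$.

(*i*) As $\eta\to0$, the nearest-sample distance with $k$ samples converges in law to that for $(1-\beta)\delta_0+\beta\mathcal N(0,I)$. This limit is positive with probability exactly $\psi_k$. Hence $r_K\to0$ and $\liminf r_B>0$, and (3) gives the claim.

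(*ii*) Let $Z$ be uniform on $[-1,(1+\beta)/(1-\beta)]$, so that $\mathbb P(Z>1)=\beta$. Let $P$ be the law of $T_n(Z)e_1$. Write $Z_0$ for the latent variable of the response and $Z_1,Z_2,\dots$ for those of the samples.

With probability $1-\psi_K$, both $Z_0$ and at least one of $Z_1,\dots,Z_K$ lie in $[-1,1]$. Thus $r_K\le2$.

Next consider the event that, for every $1\le j\le B$,
$$\max(Z_0,Z_j)\ge1+\epsilon\quad\text{and}\quad|Z_0-Z_j|\ge\epsilon.$$
Its probability tends to $\psi_B$ as $\epsilon\downarrow0$. Fix $\epsilon$, independently of $n$ and $d$, so that this probability exceeds $\alpha$.

If $z\ge1+\epsilon$ and $-1\le z'\le z-\epsilon$, then $T_n(z')\le T_n(z-\epsilon)$. Convexity of $T_n$ on $[1,\infty)$ gives
$$T_n(z)-T_n(z')\ge T_n(z)-T_n(z-\epsilon)\ge T_n(1+\epsilon)-1.$$
On the event above, all $B$ samples are therefore at least this far from the response. Hence $r_B\ge T_n(1+\epsilon)-1$, and (3) completes the proof. $\square$
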